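# Learning a normalized cut from random weights: convergence, escape and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cour, Gogin and Shi learn graph weights by differentiating the normalized cut eigenvector. For one target, they prove that the gradient flow either converges exponentially or escapes every compact set of feasible weights. We determine which case occurs when the same flow starts from independent Gaussian weights with a common positive mean and fixed relative deviation at most 1. The target encodes a cut of $n$ nodes into two sides of linear size. If it is coded with mean zero, then with probability tending to one there is no escape, and the energy decays at a rate independent of $n$. If it is coded by signs, there is a threshold where the two sides differ by about $n^{5/12}$ nodes. Below the threshold the flow converges, and above it the second and third eigenvalues collide in finite time. We also find the limiting probability of convergence at the threshold.

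## 1 INTRODUCTION

The normalized cut (Ncut) method [12] splits a weighted graph using the second eigenvector of $Wx=\lambda Dx$. In supervised segmentation the desired output $z$ is given, and $W$ is adjusted until this eigenvector equals $z$. The output is defined only while the second eigenvalue is simple. The difficulty is that the cost function does not protect the eigengap, which for random weights is already very small.

Meilă and Shi [8] fit the random walk matrix to a target, and Bach and Jordan [1] differentiate a power-method approximation of the eigenvectors. The closest work is that of Cour, Gogin and Shi [2], whose proofs are in [3]. They compute the exact derivative of the Ncut eigenvector (their Theorem 3.2) and deduce an alternative for one target (their Prop. 3.3): the flow converges exponentially, or it escapes. They give no criterion for either case, and they report seeing escape only with many targets. Other work treats small gaps by changing the method, for example by an eigengap penalty [9] or a stabilized backward pass [13]. For ordinary eigenvectors, the gradient formula in [6] has zero diagonal in the eigenbasis, so the flow preserves the spectrum. This fails for Ncut because the degrees move. We know of no earlier result that decides the alternative from a random start.

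We keep the cost and the flow of [2], with one target and unconstrained weights, and strengthen their result in two ways.

* For every feasible matrix, we bound the adjoint of the eigenvector derivative from below, independently of the eigengap.
* For Gaussian initial weights and a class of spread-out targets, we find an approximate conservation law for the eigengap. It decides the alternative outside a window that is negligible relative to the initial gap.

Sec. 2 defines the flow and the random model. Sec. 3 states and proves the convergence results. Sec. 4 applies them to cuts.

## 2 PROBLEM SETUP

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. Let $u=\mathbf 1/\sqrt n$, and let $P$ be the orthogonal projection on $\mathcal V=u^\perp$.

### 2.1 COST FUNCTION AND GRADIENT FLOW

**Definitions** For symmetric $W$, let $d=W\mathbf 1$ and $D=\operatorname{diag}(d)$. When $d>0$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Wx=\lambda Dx$. Fix a unit target $z$. We call $W$ *feasible* if $d>0$, $1>\lambda_2>\lambda_3$, and the unit eigenvector $x$ of $\lambda:=\lambda_2$ can be signed so that $c:=x\cdot z>0$. Then $d\cdot x=0$. The energy is
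$$\mathcal E=\tfrac12|x-z|^2=1-c .$$
The domain in [2] also permits $\lambda_2\ge1$, but a path from our domain cannot get there while $\lambda_2$ stays simple.

For $g\perp x$, let $y$ solve $(\lambda D-W)y=g$ with $y^TDx=0$, and put
$$G=xy^T+yx^T-\lambda\big((x\circ y)\mathbf 1^T+\mathbf 1(x\circ y)^T\big).\tag{1}$$
Differentiating the eigenvalue equation gives
$$g\cdot\delta x=y^T(\delta W-\lambda\,\delta D)x=\tfrac12\langle G,\delta W\rangle .$$
With $g=z-cx$, the equation $W'=G$ is the update rule of [2, Sec. 3.4] in continuous time. Let $[0,T)$ be its maximal interval of feasibility. We have $c'=\frac12\|G\|_F^2$. Also $\langle G,W\rangle=0$, so $\|W\|_F$ is constant. Consequently the flow continues as long as the degrees, $1-\lambda_2$ and $\lambda_2-\lambda_3$ stay bounded away from zero.

### 2.2 INITIAL WEIGHTS AND TARGETS

We start from
$$W_0=\frac1n(\mathbf 1\mathbf 1^T+\sigma Z),\qquad \frac1{\log n}\le\sigma\le1,\tag{2}$$
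where $Z$ is a GOE matrix: it is symmetric, with independent $Z_{ij}\sim N(0,1+\delta_{ij})$ for $i\le j$. The factor $1/n$ makes the degrees close to 1 and only fixes the unit of time. A subscript 0 denotes an initial value. Thus $\lambda_0$ is the initial $\lambda_2$. We write $\Gamma$ for the initial gap $\lambda_2-\lambda_3$.

Define
$$\beta=u\cdot z,\qquad \hat z=\frac{Pz}{|Pz|},\qquad S=\sqrt n\sum_i\hat z_i^3,\qquad \Psi(h)=h^2-\lambda_0Sh .$$
Fix a constant $Q\ge1$. A deterministic target is *admissible* if
$$|z|_\infty\le Q/\sqrt n,\qquad |Pz|\ge1/Q,\qquad \beta S\le0 .$$
Both codings of a cut considered in Sec. 4 are admissible.

We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $|X|\le n^{o(1)}Y$. The factor is deterministic and uniform in time, in $\sigma$ and in admissible $z$. Throughout,
$$\varepsilon=n^{-1/2},\qquad \eta=\varepsilon^{7/5}.$$

## 3 PROPERTIES OF THE LEARNING FLOW

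### 3.1 A BOUND VALID FOR ALL WEIGHTS

The first result is an inequality of Polyak–Łojasiewicz type [10]. It needs neither randomness nor compactness.

**Prop. 3.1 (Lower bound on the derivative)** *For every feasible $W$ and every $g\perp x$,*
$$|g|\le2n(1+|\lambda|)\,\|W\|_F\|G\|_F .$$
*Hence, for every target, every feasible start and all $t<T$,*
$$\mathcal E(t)\le\mathcal E(0)\exp\Big(-\frac1{8n^2\|W_0\|_F^2}\int_0^t\frac{dt}{(1+|\lambda|)^2}\Big).$$

*Proof.* Since $x$ has entries of both signs, $|Px|^2\ge1/n$. Thus $\|G\|_F\ge\|PGP\|_F\ge\sqrt{2/n}\,|Py|$. Write $y=Py+\bar y\mathbf 1$. From $G_{ii}=2(1-\lambda)x_iy_i$ we get
$$|(1-\lambda)\bar y|\le\tfrac12\|G\|_F+(1+|\lambda|)|Py| .$$
Insert these bounds in $g=(\lambda D-W)Py-(1-\lambda)\bar yd$, using $\|D\|\le|d|\le\sqrt n\|W\|_F$. This proves the first claim. The second follows from $|z-cx|^2=1-c^2\ge\mathcal E$. ∎

So if $\lambda$ stays bounded, the energy can fail to reach zero only by an exit in finite time.

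### 3.2 CONVERGENCE OR ESCAPE

**Theorem 3.2 (Convergence or escape from a random start)** *Let $z$ be admissible and let $W_0$ be given by (2). With probability $1-o(1)$, $W_0$ is feasible, $\Gamma=n^{-7/6+o(1)}$, and the following hold.*

*(a) For all $t<T$, we have $\mathcal E(t)\le e^{-t}$ and*
$$(\lambda_2-\lambda_3)+\Psi(u\cdot x)=\Gamma+\tilde O(n^{-6/5}).\tag{3}$$
*The limit $W(T)$ exists, and every weight stays within $o(1/n)$ of its initial value.*

*(b) There is $t_1<T$ with $t_1\lesssim1/n$ such that $|x-\hat z|_\infty\lesssim n^{-7/10}$ on $[t_1,T)$.*

*(c) If $\Psi(\beta)\le\Gamma-n^{-1.19}$, then $T=\infty$. The limit is feasible and its Ncut eigenvector is $z$.*

*(d) If $\Psi(\beta)\ge\Gamma+n^{-1.19}$, then $T<\infty$. We have $\lambda_2=\lambda_3$ at $W(T)$, and the energy has a positive limit.*

The proof occupies the rest of this section. In a short first phase, $x$ turns to $\hat z$ while the spectrum hardly moves. In a second phase the degrees change so as to give $x$ the mean of $z$, and this uses up the gap.

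### 3.3 REDUCED EQUATIONS

We first remove the constant eigenvector. Write
$$W=B+qu^T+uq^T+\rho uu^T,\qquad B=PWP,\quad q\in\mathcal V,\quad r=q/\rho .$$
Then $d=\rho\sqrt n(u+r)$. On $\mathcal V$ define
$$C=\rho I+\sqrt nP\operatorname{diag}(q)P-qq^T/\rho,\qquad N=B-qq^T/\rho,\qquad M=\lambda C-N .$$
For $v\in\mathcal V$, the vector $v^\sharp=v-(r\cdot v)u$ satisfies $Dv^\sharp=Cv$ and $Wv^\sharp=Nv$. So the pencil $(N,C)$ has eigenvalues $\lambda_2,\dots,\lambda_n$, and $M\succeq0$ has a one-dimensional kernel. For a unit vector $\xi$ in this kernel,
$$x=\nu(\xi-\theta u),\qquad\theta=r\cdot\xi,\qquad\nu=(1+\theta^2)^{-1/2}.$$
Let $\Pi$ be the projection on $\mathcal V\cap\xi^\perp$.

Write $y=\hat w^\sharp-mu/(1-\lambda)$, where $\hat w=w+s\xi\in\mathcal V$ and $w\perp\xi$. The equation for $y$ reads $g=Mw+m\rho(u+r)$, so $m\rho=u\cdot g$. Put $\zeta=Pz-m\rho r$ and $\alpha=\xi\cdot\zeta$. Then $Mw=\zeta-c\nu\xi$. Together with $y^TDx=0$, this gives
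$$Mw=\Pi\zeta,\qquad\alpha=c\nu,\qquad m\rho=\beta+\alpha\theta,\qquad s=-\frac{\xi^TCw}{\xi^TC\xi}.\tag{4}$$

From now on we replace $dt$ by $\nu\,dt$, so that $W'=G/\nu$. This is harmless, since we will have $\nu=1-\tilde O(\varepsilon^2)$. The blocks of (1) are
$$\begin{aligned}
B'&=\xi\hat w^T+\hat w\xi^T,\\
q'&=-m\xi-(1-\lambda)\big((r\cdot\hat w)\xi+\theta\hat w\big)-\lambda\sqrt nP(\xi\circ\hat w),\\
\rho'&=2\theta\big(m+(1-\lambda)r\cdot\hat w\big)-2\lambda s .
\end{aligned}\tag{5}$$
In particular,
$$c'=\tfrac\nu2\|W'\|_F^2\ge\nu(|w|^2+|q'|^2).\tag{6}$$
We have $M'=R-B'$, where
$$R=\lambda'C+R_1,\qquad R_1=\lambda\rho'I+\lambda\sqrt nP\operatorname{diag}(q')P+(1-\lambda)(qq^T/\rho)' .$$
Differentiating $M\xi=0$ gives
$$M\xi'=w-\Pi R\xi,\qquad\lambda'\,\xi^TC\xi=2s-\xi^TR_1\xi.\tag{7}$$

We follow $\xi$ with Kato's adiabatic frame [7], defined by $U'=(\xi'\xi^T-\xi\xi'^T)U$ and $U(0)=I$. The map $U$ is orthogonal on $\mathcal V$, and $U\xi_0=\xi$. Let $K$ be the restriction of $U^TMU$ to $\mathcal V\cap\xi_0^\perp$, and let $\kappa$ be its least eigenvalue. Put
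$$a=U^T\Pi\zeta,\qquad v=U^Tw,\qquad p=U^T\xi',\qquad f=U^T\Pi R\xi .$$
Then $U'=U(p\xi_0^T-\xi_0p^T)$. Since $\Pi B'\Pi=0$ and $M\xi=0$,
$$Kv=a,\qquad Kp=v-f,\qquad a'=-\alpha p+U^T\Pi\zeta',\qquad K'=U^T\Pi R\Pi U.\tag{8}$$
Whenever $\|C-I\|\lesssim\varepsilon$, the minimax principle for $(M,C)$ gives
$$\lambda_2-\lambda_3=\kappa\,(1+\tilde O(\varepsilon)).\tag{9}$$

### 3.4 PROPERTIES OF THE INITIAL GRAPH

We use two published facts about the eigenvalues $\ell_1\ge\dots\ge\ell_n$ of a GOE matrix.

* **Rigidity** [5, Theorem 2.2]. With probability $1-o(1)$, every $\ell_j/\sqrt n$ is within $n^{-2/3+o(1)}\min(j,n+1-j)^{-1/3}$ of the corresponding quantile of the semicircle law on $[-2,2]$.
* **Edge limit** [11, Theorem 1.1 and Prop. 3.5]. The variable $n^{1/6}(\ell_1-\ell_2)$ converges in law to a variable $\chi$ with $0<\chi<\infty$ almost surely. It is the first spectral gap of the stochastic Airy operator with parameter 1.

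The matrix $M_0$ is not rotation invariant, so we need a lemma on nearly uniform vectors. Let $n'\in\{n-2,n-1\}$ and $\sqrt n\le\Lambda\lesssim\sqrt n$. Call a random unit vector in $\mathbb R^{n'}$ *regular* if the logarithm of its density on the sphere is $\Lambda$-Lipschitz.

**Lemma 3.3 (Regular vectors)** *Let $v$ be regular, and let $F$ be a fixed subspace of dimension $k\le n'/2$, with projection $P_F$.*

*(i) $\Pr(|P_Fv|\le h\sqrt k/\Lambda)=O(h)$.*

*(ii) For a fixed unit vector $e$ and large $n$, $\Pr(|e\cdot v|\ge\Lambda\log n/n)\le n^{-10}$.*

*(iii) Let $O$ be a random orthogonal map sending each fixed unit vector to a regular one. Let $Y$ be fixed and symmetric, with $\|Y\|\le1$ and $|\operatorname{tr}Y|\lesssim1$. With probability $1-o(1)$, the compression of $Y$ to $OF$ has norm $\lesssim\sqrt{(k+\sqrt n)/n}$.*

*Proof.* Write $|P_Fv|=\sin\psi$, and condition on the directions of the two components of $v$. The density of $\psi$ is proportional to $\sin^{k-1}\psi\,\cos^{n'-k-1}\psi$ times a function whose logarithm is $\Lambda$-Lipschitz. Taking the logarithmic derivative on $[0,\sqrt k/(4\Lambda)]$ shows that this density is increasing there if $k\ge2$, and varies by a bounded factor if $k=1$. This gives (i).

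For $k=1$, the density is therefore at most $O(\Lambda)\exp(\Lambda\psi-(n'-2)\psi^2/2)$. This gives (ii).

The density of $v$ relative to the uniform law is at most $e^{\pi\Lambda}$. By Lévy's concentration inequality on the sphere,
$$\Pr\big(|v^TYv-\operatorname{tr}Y/n'|>h\big)\le2\exp\big(\pi\Lambda-\Omega(nh^2)\big).$$
A union bound over a $\frac14$-net of the unit sphere of $F$, of size at most $9^k$, gives (iii). ∎

Put $\zeta^\circ=Pz-\beta r_0$ and $\Sigma=\sqrt nP\operatorname{diag}(\hat z)P$, so that $\|\Sigma\|=O(1)$. For $\tau\ge0$ define the comparison vectors
$$a^\circ=e^{-\tau K_0^{-2}}\Pi_0\zeta^\circ,\qquad v^\circ=K_0^{-1}a^\circ,\qquad p^\circ=K_0^{-2}a^\circ .$$

**Lemma 3.4 (Initial data)** *The variable $n^{7/6}\Gamma/\sigma$ converges in law to $\chi$. With probability $1-o(1)$, $W_0$ is feasible and the following hold.*

1. *$\lambda_0>0$, and $\lambda_0,\ \|M_0\|,\ |\rho_0-1|\lesssim\varepsilon$. Also $|q_0|_\infty,\ |q_0\cdot\hat z|\lesssim\varepsilon^2$ and $\Gamma=\varepsilon^{7/3}n^{o(1)}$.*
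2. *For $0\le h\le\|M_0\|\log n$, we have $|1_{[0,h]}(M_0)\zeta^\circ|\gtrsim\varepsilon+h/\varepsilon$.*
3. *There is a subspace $\mathcal K\subset\mathcal V$ containing $\xi_0$ and $\zeta^\circ$, such that $v^\circ$ and $p^\circ$ are within $n^{-20}$ of $\mathcal K$ for all $\tau$. Every unit $e\in\mathcal K$ has $|e|_\infty\lesssim\varepsilon$ and $|r_0\cdot e|\lesssim\varepsilon^2$. The compression of $C_0-\rho_0I$ to $\mathcal K$ has norm $\lesssim\varepsilon^{3/2}$.*
4. *Let $\mathcal L$ be spanned by $\mathcal K$ and the eigenvectors of $M_0$ with eigenvalue at most $\varepsilon^{5/3}$. The compression of $\Sigma$ to $\mathcal L\cap(\zeta^\circ)^\perp$ has norm $\lesssim\varepsilon^{1/2}$.*

*Proof.* The blocks $B_0,q_0,\rho_0$ are independent. Here $B_0$ is $\sigma/n$ times a GOE matrix on $\mathcal V$, and $q_0\sim N(0,\sigma^2P/n^2)$. Gaussian tails give the stated bounds on $q_0$ and $\rho_0$, and also $|\sum_iq_{0,i}\hat z_i^2|\lesssim\varepsilon^3$. Condition on such $q_0,\rho_0$. Then $\|C_0-I\|\lesssim\varepsilon$, and by rigidity $\|N_0\|\lesssim\varepsilon$. Hence $\lambda_2,\dots,\lambda_n$ and $\|M_0\|$ are $\tilde O(\varepsilon)$.

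*Eigenvalues.* Let $b_1\ge b_2\ge\dots$ be the eigenvalues of $B_0$. Write $N_0-\ell C_0=B_0-V(\ell)-\ell\rho_0I$, where
$$V(\ell)=\ell\sqrt nP\operatorname{diag}(q_0)P+(1-\ell)q_0q_0^T/\rho_0 .$$
For $|\ell|\lesssim\varepsilon$ we have $\|V(\ell)\|\lesssim\varepsilon^2$.

Let $E$ project on the top $k=\lfloor n^{0.55}\rfloor$ eigenvectors of $B_0$. Their span is uniformly distributed. Lemma 3.3(iii), applied to the two fixed matrices in $V$, gives $\|EV(\ell)E\|\lesssim\varepsilon^{2.45}$. Rigidity gives $h:=(b_2-b_{k+1})/2\gtrsim\varepsilon^{1.6}$. Now
$$\pm V\preceq\big(\|EVE\|+\|V\|^2/h\big)E+(\|V\|+h)(I-E).$$
So the top two eigenvalues of $B_0-V(\ell)$ are $b_1,b_2$ up to $\tilde O(\varepsilon^{2.4})$. By the law of inertia, the $j$th largest eigenvalue of $N_0-\lambda_{j+1}C_0$ is zero. Thus $\rho_0\lambda_{j+1}=b_j+\tilde O(\varepsilon^{2.4})$ for $j=1,2$. This proves the limit law and item 1.

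Let $0=\gamma_0<\gamma_1\le\dots$ be the eigenvalues of $M_0$. Weyl's inequality gives $\gamma_k=b_1-b_{k+1}+\tilde O(\varepsilon^2)$. By rigidity,
$$\gamma_k\lesssim\varepsilon\sqrt{k/n},\qquad\#\{k:\gamma_k\le\varepsilon^{5/3}\}\lesssim\sqrt n.\tag{10}$$

*Eigenvectors.* Change variables by $B_0=\lambda_0C_0+q_0q_0^T/\rho_0-M_0$. Here $M_0$ ranges over the hypersurface of positive semidefinite matrices of corank one. Its unit normal is $\xi_0\xi_0^T$, so the Jacobian is $\xi_0^TC_0\xi_0$. Given $\lambda_0$, the law of $M_0$ is therefore a rotation invariant measure multiplied by
$$\xi_0^TC_0\xi_0\,\exp\Big(\frac{n^2}{2\sigma^2}\operatorname{tr}\big(V(\lambda_0)M_0\big)\Big).$$
Conjugating by a plane rotation of angle $\psi$ changes $M_0$ by at most $4\psi\|M_0\|$ in trace norm. It changes the logarithm of this factor by $\tilde O(n^2\varepsilon^3\psi)=\tilde O(\sqrt n\,\psi)$.

Condition also on the orbit of $M_0$ under the orthogonal group of $\mathcal V$, or of $\mathcal V\cap(\zeta^\circ)^\perp$. Then $M_0=OM_*O^T$ with $M_*$ fixed, and the density of $O$ relative to Haar measure is proportional to the factor above. Any two unit vectors are related by a plane rotation. Hence $Oe$ and $O^Te$ are regular for each fixed unit vector $e$ of the space concerned.

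Use first the group of $\mathcal V$. Apply Lemma 3.3(i) to $O^T\zeta^\circ/|\zeta^\circ|$, with $h=(\log n)^{-2}$ and $k$ a power of two. By a union bound and monotonicity, the projection of $\zeta^\circ$ on the lowest $k$ eigenvectors has norm $\gtrsim\sqrt{k/n}$ for all $k$. With (10), this gives item 2. Feasibility follows because $c_0=\nu_0\,\xi_0\cdot\zeta^\circ$.

Let $\mathcal K$ be spanned by $\xi_0$ and the vectors $M_0^l1_J(M_0)\zeta^\circ$, where $0\le l\le\log^2n$ and $J=[2^j,2^{j+1})$ meets $[n^{-2},1]$. These intervals cover the spectrum of $K_0$, and $\dim\mathcal K=O(\log^3n)$. On the complex disc with center $\frac322^j$ and radius $2^j$ we have $\operatorname{Re}\gamma^{-2}\ge0$. So the functions $\gamma^{-1}e^{-\tau/\gamma^2}$ and $\gamma^{-2}e^{-\tau/\gamma^2}$ are $O(n^4)$ there. Their Taylor polynomials approximate them on $J$ within $O(n^42^{-\log^2n})$, uniformly in $\tau$. This proves the approximation in item 3.

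Now use the group of $\mathcal V\cap(\zeta^\circ)^\perp$. Both $\mathcal K$ and $\mathcal L$ are images under $O$ of fixed subspaces containing $\zeta^\circ$. Lemma 3.3(iii) and (10) give item 4, and they give the compression bound of item 3 on $\mathcal K\cap(\zeta^\circ)^\perp$.

Next apply Lemma 3.3(ii) to an orthonormal basis of $\mathcal K\cap(\zeta^\circ)^\perp$. Test it against the projections of the coordinate vectors, of $r_0$, and of $(C_0-\rho_0I)\zeta^\circ$. Only the direction $\zeta^\circ$ remains. For it, our conditioning on $q_0$ gives $|\zeta^\circ|_\infty\lesssim\varepsilon$, $|r_0\cdot\zeta^\circ|\lesssim\varepsilon^2$ and $|\zeta^{\circ T}(C_0-\rho_0I)\zeta^\circ|\lesssim\varepsilon^2$. ∎

The rest of the proof is deterministic. We assume items 1–4 and take $n$ large.

### 3.5 A PRIORI ESTIMATES

Both phases use a continuity argument whose hypotheses include
$$|\lambda-\lambda_0|,\ |\rho-\rho_0|,\ \|K-K_0\|,\ \operatorname{dist}(\xi,\mathcal K)\le\varepsilon,\qquad|q-q_0|_\infty\le\varepsilon^2.\tag{11}$$
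Under (11), the quantities $|\lambda|,|q|,|\theta|,|\xi|_\infty,\|C-I\|,\|M\|$ are all $\tilde O(\varepsilon)$. Also $|m|\le2$, and (4) gives $|s|\lesssim\varepsilon|w|$. From (5) and $\varepsilon|w|\le|w|_\infty$,
$$|q'+m\xi|\lesssim\varepsilon|w|,\qquad|q'+m\xi|_\infty\lesssim\varepsilon|w|_\infty,\qquad|\rho'|\lesssim\varepsilon|m|+\varepsilon^2|w|.\tag{12}$$
Hence $\|R_1\|\lesssim\varepsilon|m|+\varepsilon|w|_\infty$ and $|R_1\xi|\lesssim\varepsilon|m|+\varepsilon^2|w|$. Using (7) and $|\Pi C\xi|\lesssim\varepsilon$, we get
$$|\lambda'|+\|K'\|\lesssim|s|+\varepsilon|m|+\varepsilon|w|_\infty,\qquad|f|\lesssim\varepsilon|m|+\varepsilon^2|w|.\tag{13}$$
Keeping the leading term $-m\xi$ of $q'$ in (7) gives
$$\lambda'=m\Big(2\theta+\lambda\sqrt n\sum_i\xi_i^3\Big)+\tilde O(\varepsilon|w|+\varepsilon^2|m|).\tag{14}$$

### 3.6 FIRST PHASE: TURNING THE EIGENVECTOR

**Prop. 3.5 (Alignment preserves the gap)** *There is $t_1<T$ with $t_1\lesssim\varepsilon^2$ such that on $[0,t_1]$,*
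$$|q-q_0|_\infty+|\rho-\rho_0|\lesssim\varepsilon^3,\qquad|\lambda-\lambda_0|+\|K-K_0\|\lesssim\varepsilon^{5/2},$$
$$\operatorname{dist}(\xi,\mathcal K)\lesssim\eta,\qquad|\theta|+|\zeta-\zeta^\circ|+\int_0^t|w|_\infty\lesssim\varepsilon^2 .$$
*At time $t_1$ we have $|\Pi\zeta|\lesssim\eta$, and $U$ is within $\tilde O(\eta)$ of an orthogonal map preserving $\mathcal L$.*

*Proof.* Evaluate the comparison vectors at $\tau=\int_0^t\alpha\,dt$, so that $a^{\circ\prime}=-\alpha p^\circ$. Put
$$\tau_1=\|M_0\|^2\log^2n\lesssim\varepsilon^2,\qquad\hat\tau=\tau+n^{-10},\qquad A(\tau)^2=|\zeta^\circ|^2-|a^\circ|^2 .$$
For $\tau\le\tau_1$,
$$A\gtrsim\varepsilon+\sqrt{\hat\tau}/\varepsilon,\qquad|K_0^{-j}a^\circ|\lesssim A\hat\tau^{-j/2}\quad(j=1,2,3).\tag{15}$$
The first bound is item 2 of Lemma 3.4 with $h=\sqrt\tau$. For $\tau\ge n^{-10}$, the second follows in the eigenbasis of $K_0$ from $h^je^{-2h}=O(1-e^{-2h})$. For smaller $\tau$ it follows from $\kappa_0\gtrsim\varepsilon^{7/3}$.

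Split $[0,\tau_1]$ into $[0,n^{-10}]$ and $O(\log n)$ blocks on which $\tau$ at most doubles. On each block $\hat\tau$ and $A$ vary by a bounded factor. Indeed, $A^2$ is increasing and concave, and on the first block it grows by $o(A(0)^2)$. So a weight made of powers of $A$ and $\hat\tau$ can be inserted in an integral bound by summing over blocks.

Unmarked integrals below are over $[0,t]$ with respect to $t$. Assume $\tau\le\tau_1$, (11), and
$$\tfrac12A\le\alpha\le2A,\qquad\int\|K'\|\le\eta\sqrt{\hat\tau},\qquad\int|v-v^\circ|\le\sqrt{\hat\tau},\qquad\int|p-p^\circ|\le1.\tag{16}$$
These hold strictly at $t=0$, where $\alpha=\nu^2A$. We show that they remain strict. They imply $\|K-K_0\|\lesssim\varepsilon^{2.4}=o(\Gamma)$, so $\kappa\ge\Gamma/2$.

*Step 1: the vector $\zeta$ is nearly constant.* By (15) and (16),
$$t\lesssim\varepsilon\sqrt{\hat\tau}\lesssim\varepsilon^2A,\qquad\int(|v|+|v^\circ|)\lesssim\sqrt{\hat\tau},\qquad\int(|p|+|p^\circ|)\lesssim1 .$$
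Then (12) gives $\int|r'|\lesssim\varepsilon^2A$, and so $\int|\theta'|\lesssim\varepsilon$. Since $\alpha=c\nu$ and $c$ increases from $c_0\gtrsim\varepsilon$, we have $\int|\alpha'|/\alpha\lesssim1$. By (4), $\zeta'=-(\alpha\theta)'r-m\rho r'$ and $\zeta_0-\zeta^\circ=-\alpha_0\theta_0r_0$. Therefore
$$|\zeta_0-\zeta^\circ|+\int|\zeta'|\lesssim\varepsilon^2A.\tag{17}$$

*Step 2: an energy estimate.* Let $\delta=v-v^\circ$ and $e=K\delta=a-Kv^\circ$. By (8),
$$e'=-\alpha(p-p^\circ)+\tilde b,\qquad K(p-p^\circ)=\delta-\tilde f,\tag{18}$$
where
$$\tilde b=U^T\Pi\zeta'-K'v^\circ+\alpha(K-K_0)K_0^{-1}p^\circ,\qquad\tilde f=f+(K-K_0)p^\circ .$$
From (13) and (15)–(17), summing over blocks,
$$|e(0)|+\int|\tilde b|\lesssim\eta A,\qquad|\tilde f|\lesssim\varepsilon^2|\delta|+\eta A/\sqrt{\hat\tau}.$$
Since $K$ is symmetric, (18) gives
$$(|e|^2)'=-2\alpha|\delta|^2+2\alpha\,\delta\cdot\tilde f+2e\cdot\tilde b .$$
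Thus $(|e|^2)'+\alpha|\delta|^2\le\tilde O(\alpha\eta^2A^2/\hat\tau)+2|e||\tilde b|$. Integrating, and using that $A$ increases,
$$\sup_{[0,t]}|e|^2+\int_0^\tau|\delta|^2d\tau\lesssim\eta^2A^2 .$$
Cauchy–Schwarz on each block gives $\int|\delta|\lesssim\eta\sqrt{\hat\tau}$. Then (18) gives $\int|p-p^\circ|\lesssim\eta\varepsilon/\Gamma\lesssim\varepsilon^{1/15}$. Also $|a-a^\circ|\le|e|+\|K-K_0\||v^\circ|\lesssim\eta A$. Since $\alpha^2=|\zeta|^2-|a|^2$, we get $|\alpha^2-A^2|\lesssim\eta A$, and so $\alpha/A=1+o(1)$. This improves three of the bounds in (16).

*Step 3: the motion stays near $\mathcal K$.* Let
$$J=\int(p-p^\circ)=\int(\tilde b-e')/\alpha .$$
Summing over blocks gives $\int|\tilde b|/\alpha\lesssim\eta$. Integrate the term with $e'$ by parts, using $|e|/\alpha\lesssim\eta$ and $\int|\alpha'|/\alpha\lesssim1$. We obtain $|J|\lesssim\eta$.

Define $\hat U$ by the equation for $U$, with $p$ replaced by $P_{\mathcal K}p^\circ$. It is orthogonal, preserves $\mathcal K$, and fixes $\mathcal K^\perp$ pointwise. Hence it preserves $\mathcal L$. We have
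$$(U\hat U^T)'=U(J\xi_0^T-\xi_0J^T)'\hat U^T+O(n^{-20}).$$
Both frames have total variation $\tilde O(1)$. A second integration by parts therefore gives $\|U-\hat U\|\lesssim\eta$. In particular $\operatorname{dist}(\xi,\mathcal K)\lesssim\eta$. Moreover, $w^\circ=\hat UP_{\mathcal K}v^\circ$ lies in $\mathcal K$, and $\int|w-w^\circ|\lesssim\eta\sqrt{\hat\tau}$.

*Step 4: the spectrum hardly moves.* Item 3 of Lemma 3.4 now gives $\int|w|_\infty\lesssim\varepsilon\sqrt{\hat\tau}$. By (12), $|q-q_0|_\infty+|\rho-\rho_0|\lesssim\varepsilon^3$. Hence $\|C-C_0\|\lesssim\varepsilon^2$, and item 3 gives $|\theta|\lesssim\varepsilon^2$. Since $\xi^TCw=\xi^T(C-\rho_0I)w$, the compression bound gives
$$|s|\lesssim\varepsilon^{3/2}|v^\circ|+\varepsilon|w-w^\circ| .$$
Then (13) yields $\int(|\lambda'|+\|K'\|)\lesssim\varepsilon^{3/2}\sqrt{\hat\tau}$.

All of (11) and (16) have been strictly improved, and the gap stays bounded below. So the flow reaches $\tau=\tau_1$, at a time $t_1\lesssim\varepsilon^2$. There $|a^\circ|\le2e^{-\log^2n}$, and so $|\Pi\zeta|=|a|\lesssim\eta$. ∎

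### 3.7 SECOND PHASE: MOVING THE DEGREES

The gap may now close, so no estimate may use $K^{-1}$. In this subsection, integrals are over $[t_1,t]$. Put $\varphi=\int m$.

**Prop. 3.6 (Evolution of the gap)** *On $[t_1,T)$ the bounds (11) hold, and*
$$\int|w|\lesssim\eta,\qquad\int|m|\lesssim\varepsilon,\qquad|\xi-\hat z|_\infty\lesssim\eta,\qquad u\cdot x=\varphi+\tilde O(\varepsilon^2),$$
$$\lambda_2-\lambda_3=\Gamma-\Psi(\varphi)+\tilde O(\varepsilon\eta).$$
*The number $|Pz|\varphi$ is within $\tilde O(\varepsilon^2)$ of the interval between $0$ and $\beta$. Finally, $c'\ge(1-o(1))(1-c^2)$.*

*Proof.* Assume (11) and $|\varphi|\le2\sqrt\Gamma$, which hold strictly at $t_1$. By Prop. 3.5, $c\ge c(t_1)=|Pz|-o(1)\ge1/(2Q)$.

*Step 1: two components of the error.* Split $g$ along and across the degree vector:
$$\mu=g\cdot\frac d{|d|}=\frac{\beta+r\cdot Pz}{\sqrt{1+|r|^2}},\qquad H=|g|^2-\mu^2=1-c^2-\mu^2 .$$
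Note that $\mu=\beta+\tilde O(\varepsilon)$. Put $\omega=|m|+|w|$. From $g=Mw+m\rho(u+r)$ and $Mw=\Pi\zeta\perp u$,
$$H=(1-\tilde O(\varepsilon^2))|\Pi\zeta|^2\lesssim\varepsilon^2|w|^2,\qquad\mu=m+\tilde O(\varepsilon\omega).$$
From (12) and (6),
$$\mu'=-cm+\tilde O(\varepsilon\omega),\qquad c'\ge|w|^2+m^2-\tilde O(\varepsilon\omega^2).$$
These prove the last claim of the proposition. They also give
$$H'\le-2c|w|^2+\tilde O(\varepsilon\omega^2),\qquad(\mu^2)'=-2cm^2+\tilde O(\varepsilon\omega^2).\tag{19}$$
Since $|m|\le2$, $H$ decreases whenever it exceeds a level $\tilde O(\varepsilon^3)$. As $H(t_1)\lesssim\eta^2$, we have $|\Pi\zeta|\lesssim\eta$ throughout. So $\xi=\zeta/|\zeta|+\tilde O(\eta)$. Since $\zeta=Pz-m\rho r$,
$$|\xi-\hat z|\lesssim\varepsilon,\qquad|\xi-\hat z|_\infty\lesssim\eta.\tag{20}$$

*Step 2: length of the path.* Let $\Phi^2=H+\varepsilon^{4/5}\mu^2$ and $X=|w|^2+\varepsilon^{4/5}m^2$. Then $\Phi^2\le2X$, and (19) gives $(\Phi^2)'\le-cX$. So $\Phi'\le-c|w|/3$, unless $\Phi=0$, in which case the flow is stationary. Hence
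$$\int|w|\le6Q\big(\Phi(t_1)-\Phi(t)\big)\lesssim\sqrt{H(t_1)}+\varepsilon^{2/5}|\mu(t)-\mu(t_1)|\lesssim\eta .$$

Next, $|\mu|'\le-c|\mu|/2+\tilde O(\varepsilon|w|)$ almost everywhere. Integrating gives $\int|\mu|\lesssim\varepsilon$, and so $\int|m|\lesssim\varepsilon$. Integrating from $t_1$, or from a zero of $\mu$, also shows that $\mu$ stays within $\tilde O(\varepsilon\eta)$ of the interval between $0$ and $\mu(t_1)$.

*Step 3: the degrees and the second eigenvalue.* By (12) and (20),
$$q-q(t_1)=-\varphi\hat z+q_*,\qquad|q_*|\lesssim\varepsilon^2,\qquad|q_*|_\infty\lesssim\varepsilon\eta.\tag{21}$$
By (12) and (13), $\rho$, $\lambda$ and $K$ change by $\tilde O(\varepsilon^2)$. So $r=r_0-\varphi\hat z+\tilde O(\varepsilon^2)$. As $|r_0\cdot\hat z|\lesssim\varepsilon^2$,
$$\theta=-\varphi+\tilde O(\varepsilon^2),\qquad\mu=\beta-|Pz|\varphi+\tilde O(\varepsilon^2).$$
With Step 2, this proves the claims on $u\cdot x=-\nu\theta$ and on the range of $\varphi$. By (20), $\sqrt n\sum_i\xi_i^3=S+\tilde O(\varepsilon)$. Integrating (14) now gives
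$$\lambda-\lambda(t_1)=-\Psi(\varphi)+\tilde O(\varepsilon\eta).\tag{22}$$

*Step 4: the third eigenvalue.* Let $e\in\mathcal V$ be a unit vector orthogonal to $\xi(t)$. By (20), its inner products with $\hat z$ and with $\xi(t')$, for $t_1\le t'\le t$, are $\tilde O(\varepsilon)$. So since time $t_1$, $e^TBe$ has changed by $\tilde O(\varepsilon\eta)$ and $(q\cdot e)^2/\rho$ by $\tilde O(\varepsilon^3)$. With (21) and (22),
$$e^TM(t)e=e^TM(t_1)e-\Psi(\varphi)-\lambda(t_1)\varphi\,e^T\Sigma e+\tilde O(\varepsilon\eta).\tag{23}$$

Write $e=U(t_1)(h\xi_0+e_-+e_+)$. Here $e_-$ and $e_+$ lie in the spectral subspaces of $K_0$ for eigenvalues at most, and above, $\varepsilon^{5/3}$. We have $|h|\lesssim\varepsilon$. By Prop. 3.5,
$$e^TM(t_1)e\ge\kappa_0+\tfrac12\varepsilon^{5/3}|e_+|^2-\tilde O(\varepsilon^{5/2}).$$
The vector $U(t_1)e_-$ is within $\tilde O(\eta)$ of $\mathcal L$. It is orthogonal to $\xi(t_1)=\zeta^\circ/|\zeta^\circ|+\tilde O(\eta)$, so it is within $\tilde O(\eta)$ of $\mathcal L\cap(\zeta^\circ)^\perp$. Item 4 of Lemma 3.4 gives $|e^T\Sigma e|\lesssim\varepsilon^{1/2}+|e_+|$. Since $|\lambda(t_1)\varphi|\lesssim\varepsilon^{13/6}$,
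$$|\lambda(t_1)\varphi\,e^T\Sigma e|\le\tfrac12\varepsilon^{5/3}|e_+|^2+\tilde O(\varepsilon^{8/3}).$$
Minimizing (23) over $e$ gives $\kappa\ge\kappa_0-\Psi(\varphi)-\tilde O(\varepsilon\eta)$.

For the matching upper bound, take $e_+=0$, take $e_-$ along the lowest eigenvector of $K_0$, and choose $h$ so that $e\perp\xi(t)$. By (9), the formula for the gap follows.

*Step 5: closing the argument.* The range of $\varphi$, together with $\beta S\le0$ and $\lambda_0>0$, gives $\Psi(\varphi)\ge\varphi^2-\tilde O(\varepsilon^3)$. The gap is positive before $T$, so $\varphi^2\le(1+o(1))\Gamma$. Then (21) gives $|q-q_0|_\infty\lesssim\varepsilon^{13/6}$. Since $\zeta^\circ\in\mathcal K$,
$$\operatorname{dist}(\xi,\mathcal K)\lesssim\eta+|\zeta-\zeta^\circ|\lesssim\eta+|r-r_0|+\varepsilon^2\lesssim\varepsilon^{7/6}.$$
Step 3 improved the other bounds in (11). So the hypotheses persist on all of $[t_1,T)$. ∎

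### 3.8 PROOF OF THEOREM 3.2

We have $\varepsilon\eta=n^{-6/5}$, and $|\Psi'(h)|\lesssim\varepsilon$ for $|h|\lesssim\varepsilon$. So (3) follows from Prop. 3.5 and (9) before $t_1$, and from Prop. 3.6 afterwards. Part (b) follows from (20) and $x=\nu(\xi-\theta u)$.

Over $[0,T)$ we have $\int|w|_\infty\lesssim\eta$ and $\int|m|\lesssim\varepsilon$. By (5) and (12), each weight has total variation $\tilde O(\varepsilon\eta)=o(1/n)$. In particular $W(T)$ exists.

For $t\le t_1$ we have $\mathcal E\le1-c_0\le e^{-t}$, because $t_1\lesssim\varepsilon^2$ and $c_0\gtrsim\varepsilon$. Afterwards,
$$\mathcal E'\le-(1-o(1))(1+c)\,\mathcal E,\qquad c\ge1/(2Q).$$
Since $\nu=1-o(1)$, the bound $\mathcal E\le e^{-t}$ holds in the original time as well. This proves (a).

In case (c), $\beta^2\le\Psi(\beta)\le\Gamma$, so $|Pz|=1-O(\Gamma)$. Hence $\varphi$ is within $\tilde O(\varepsilon^2)$ of the interval between $0$ and $\beta$. On that interval $\Psi\le\Psi(\beta)$. The gap therefore stays above $\frac12n^{-1.19}$, and the trajectory stays in a compact feasible set. So $T=\infty$, and the limit has zero energy.

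In case (d), suppose that $\mathcal E\to0$. Then $u\cdot x\to\beta$, and (3) makes the gap negative, which is impossible. So the energy has a positive limit, and (a) forces $T<\infty$. At $W(T)$ the degrees are $1+o(1)$ and $\lambda_2=o(1)$. If $\lambda_2>\lambda_3$ there, the flow would continue. Hence $\lambda_2=\lambda_3$. ∎

## 4 RESULTS FOR TWO-WAY CUTS

### 4.1 TWO CODINGS OF THE SAME CUT

Fix $\delta>0$, and take a cut whose sides both have at least $\delta n$ nodes. Let $\Delta$ be the absolute difference of their sizes. The *sign coding* is $z_i=\pm1/\sqrt n$, which is the normalized indicator vector of [2]. The *centered coding* is the corresponding vector $\hat z$. It has the same signs and mean zero.

**Corollary 4.1 (Threshold for learning a cut)** *Start the flow from (2), independently of the cut.*

*(i) With the centered coding, with probability $1-o(1)$, the flow converges to a feasible matrix of zero energy, and $\mathcal E(t)\le e^{-t}$ for all $t\ge0$.*

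*(ii) With the sign coding, suppose that $\Delta/(\sqrt\sigma\,n^{5/12})\to h\in[0,\infty]$, where $h^2$ is not an atom of $\chi$. The probability of convergence as in (i) tends to $\Pr(\chi>h^2)$. The probability that $\lambda_2$ and $\lambda_3$ collide in finite time tends to $\Pr(\chi<h^2)$.*

*Proof.* The centered coding has $\beta=0$, so Theorem 3.2(c) applies. The sign coding has $|\beta|=\Delta/n$ and $S=-2\beta/\sqrt{1-\beta^2}$. It is therefore admissible, and $\Psi(\beta)=\beta^2(1+\tilde O(\varepsilon))$. Thus $n^{7/6}\Psi(\beta)/\sigma\to h^2$. By Lemma 3.4, $n^{7/6}\Gamma/\sigma$ converges in law to $\chi$. The window $n^{-1.19}$ is negligible on this scale, so parts (c) and (d) of the theorem give the two limits. ∎

For example, independent fair labels have $\Delta$ of order $\sqrt n$. With the sign coding they lead to escape with probability tending to one, although there is only one target. With the centered coding the same labels are learned exactly.

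### 4.2 DISCUSSION

Negative weights play no part in the escape. For $\sigma=1/\log n$, all initial weights are $(1+o(1))/n$ with high probability, and they remain so by Theorem 3.2(a).

By Theorem 3.2(b), the signs of $x$ give the correct cut on $[t_1,T)$ under either coding. Above the threshold, further training with the sign coding closes the gap while fitting the mean of the target, and the output ceases to be well defined.

Theorem 3.2 concerns one target, continuous time and unconstrained weights. The Gaussian law is used only in Lemma 3.4, so parts (a)–(d) hold for any start satisfying the four items of that lemma. We have not verified those items for other weight distributions.

## References

[1] F. R. Bach and M. I. Jordan. Learning spectral clustering. *NIPS*, 2003.

[2] T. Cour, N. Gogin and J. Shi. Learning spectral graph segmentation. *AISTATS*, 2005.

[3] T. Cour and J. Shi. A learnable spectral memory graph for recognition and segmentation. Technical Report MS-CIS-04-12, University of Pennsylvania, 2004.

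[4] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001. (Source for Lévy's inequality in Lemma 3.3.)

[5] L. Erdős, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics*, 229, 2012. arXiv:1007.4652.

[6] C. Ionescu, O. Vantzos and C. Sminchisescu. Matrix backpropagation for deep networks with structured layers. *ICCV*, 2015.

[7] T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5, 1950.

[8] M. Meilă and J. Shi. Learning segmentation by random walks. *NIPS*, 2001.

[9] M. Meilă, S. Shortreed and L. Xu. Regularized spectral learning. *AISTATS*, 2005.

[10] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3, 1963.

[11] J. A. Ramírez, B. Rider and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *Journal of the AMS*, 24, 2011. arXiv:math/0607331.

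[12] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8), 2000.

[13] W. Wang, Z. Dang, Y. Hu, P. Fua and M. Salzmann. Backpropagation-friendly eigendecomposition. *NeurIPS*, 2019. arXiv:1906.09023.
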